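\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\mA{\mathcal{A}}
\def\mE{\mathcal{E}}
\def\mQ{\mathcal{Q}}
\def\mW{\mathcal{W}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sharp Stability Moduli for Nash Equilibria of Elliptic Tracking
Games with Vanishing Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We study the stability of box-constrained
elliptic tracking games as the control cost $\zeta$ tends to zero, in
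dimension $N\le3$ and for Lipschitz coefficients. Let $D(x)$ be the
distance from $x$ to the second nearest control region, and let
$\Lambda(t)^2=1+\int_\Omega(t+D^4)^{-1}dx$. We first show that, for
small $\eps+\zeta$, moving the targets by $\eps$ in $L^2$ moves the
equilibrium state by at most $C\eps\Lambda(\eps+\zeta)$. This holds for
all targets if the state equation is affine. If it is semilinear, it
holds for equilibria with tracking errors below a small multiple of
$1/\Lambda(\eps+\zeta)$. Then we prove a matching lower bound for
regions that satisfy a measure density condition and whose contact is
not concentrated at the boundary. For such regions and affine
equations, the best H\"older exponent that is uniform in $\zeta$ equals
$1$ under separation, $5/8$ for a common Lipschitz interface and $1/2$
under overlap. Its possible values form the set
$[1/2,(N+4)/8]\cup\{1\}$. If such regions touch and the second
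derivative of the nonlinearity at the uncontrolled state is not
identically zero, then $1/\Lambda(\zeta)$ is also the exact order of the
tracking error up to which all equilibria are fully stable.

\section{Introduction}

In a noncooperative tracking game, several players act on one system,
each on its own region, and each tries to bring the state close to its
own target. Targets are rarely known exactly, so one wants the
equilibrium to depend stably on them. Rockafellar \cite{Rock18} studied
such questions for abstract games by variational analysis. In optimal
control there is a further issue: the control cost $\zeta$ is often a
small regularization parameter, and the dependence of an estimate on
$\zeta$ matters. For one player and a linear equation, the optimal state
is a nonexpansive function of the target for every $\zeta\ge0$.

In this paper, we determine what replaces this fact when there are
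several players and the equation is semilinear elliptic, with Lipschitz
coefficients, in dimension $N\le3$. For small $\eps+\zeta$, the largest
change of the equilibrium state caused by a change $\eps$ of the targets
has the order
\begin{equation}\label{Main}
 \eps\,\Lambda(\eps+\zeta)=
 \eps\left(1+\int_\Omega\frac{dx}{\eps+\zeta+D(x)^4}\right)^{1/2},
\end{equation}
where $D(x)$ is the distance from $x$ to the second nearest control
region. The upper bound allows arbitrary measurable regions. For
nonlinear equations it requires tracking errors below a small multiple
of $1/\Lambda(\eps+\zeta)$. The lower bound is attained within the same
class of equilibria. It requires a measure density condition on the
regions and that their contact is not concentrated at $\partial\Omega$.

Existence and computation of equilibria in elliptic games are treated in
\cite{BoKa13,FCMG21}. Linear games with a common observation region
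reduce to a single convex problem; see \cite{HSK15,KaPo18}. For them,
the usual monotonicity argument gives the bound
$C\min\{\eps/\sqrt\zeta,\sqrt\eps\}$, which ignores the position of the
regions. We are not aware of an earlier estimate that reflects this
position, or of a lower bound. The nonuniqueness and instability found
by Pighin \cite{Pi20} and by Christof and Hafemeyer \cite{ChHa20}
concern one player and come from nonlinearity. The loss in \eqref{Main}
comes from competition and occurs already for the Poisson equation.

Full stability goes back to Levy, Poliquin, and Rockafellar
\cite{LPR00}, and Mordukhovich and Nghia \cite{MoNg16} extended it to
variational systems. Qui and Wachsmuth characterized it for semilinear
control problems in \cite{QW19} and for games in \cite{QW20}, which is
the work closest to ours. Their result for games gives local Lipschitz
dependence on the targets for each fixed $\zeta>0$, with unspecified
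constants. We show how far it can be improved. If two regions touch
inside $\Omega$, even at a single point, no Lipschitz estimate for the
state is uniform in $\zeta$. Under the conditions above, \eqref{Main} is
the best possible substitute. We also find the exact order of the
tracking error up to which the criterion of \cite{QW20} is always
satisfied, when such regions touch and the equation is nonlinear at the
uncontrolled state.

The mechanism is the following. Each player pushes a common adjoint
variable towards its own level, and these levels differ by about $\eps$.
Near $x$, the adjoint variable has to pass between two levels within the
distance $(\eps+\zeta)^{1/4}+D(x)$, and the state has the size of its
second derivatives. Layers of width $\zeta^{1/4}$ are familiar from
singularly perturbed control problems \cite{Lions73}. The difficulty in
the lower bound is that opposing controls may cancel. We prevent this by
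choosing targets for which each player is saturated outside a system of
small separated balls.

Section~2 describes the game and collects the tools. Section~3 contains
the upper bounds. Section~4 contains the lower bounds, including the
main result, Theorem~\ref{ThmLower}, and the resulting exponents. We
close with some remarks on what remains open.

\section{Preliminaries}

\subsection{The tracking game}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner
product of $L^2(\Omega)$, and $\|\bv\|^2=\sum_k\|v_k\|^2$ for
$\bv\in L^2(\Omega)^m$. Given $\zeta\ge0$ and targets
$\bd\in L^2(\Omega)^m$, player $k\in\{1,\ldots,m\}$ solves
\begin{equation}\label{Game}
 \mbox{Minimize}\quad
 J_k(\bu)=\frac12\|y_\bu-d_k\|^2+\frac\zeta2\|u_k\|^2
 \quad\mbox{subject to}\quad -1\le u_k\le1,
\end{equation}
where $y_\bu\in H^1_0(\Omega)$ is the weak solution of
\begin{equation}\label{State}
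 \mA y+f(x,y)=\sum_{k=1}^m\one_{\omega_k}u_k,\qquad
 \mA y=-\sum_{i,j=1}^N\partial_j(a_{ij}\partial_iy).
\end{equation}
The state of $\bu=0$ is denoted by $y_0$. For $\zeta>0$ this is an
instance of the model of \cite{QW20}, where a change of $d_k$
corresponds to the parameter $e_{k,J}$.

Let $\Gamma(s)$ be the set of minimizers of $\frac\zeta2u^2-su$ over
$u\in[-1,1]$. Then $1\in\Gamma(s)$ for $s\ge\zeta$. For $u\in\Gamma(s)$
and $u'\in\Gamma(s')$ we have
\begin{equation}\label{Mono}
 (u'-u)(s'-s)\ge\zeta(u'-u)^2.
\end{equation}
Moreover, $us=\min\{|s|,s^2/\zeta\}\ge0$, read as $|s|$ if $\zeta=0$.
Hence, for $\eps>0$ and $0<\tau\le1$,
\begin{equation}\label{Gain}
 us\ge\frac{\tau^2\eps^2}{\eps+\zeta}\quad\mbox{if }|s|\ge\tau\eps.
\end{equation}
For $0\le b\in L^\infty(\Omega)$, put $\mA_b=\mA+b$. Let $S_b$ and
$S_b^*$ be the Dirichlet solution operators of $\mA_b$ and of its
adjoint $\mA_b^*$.

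\begin{Definition}
We call $(\bu,\bd)$ an \emph{equilibrium pair} if, for every $k$,
\begin{equation}\label{Equi}
 u_k\in\Gamma(q_k)\ \mbox{ a.e. in }\omega_k,\qquad
 u_k=0\ \mbox{ outside }\omega_k,
\end{equation}
where $q_k=S_b^*(d_k-y_\bu)$ and $b=f_y(\cdot,y_\bu)$. Its
\emph{tracking error} is $\max_k\|y_\bu-d_k\|$.
\end{Definition}

Since $\nabla_{u_k}J_k=\zeta u_k-\one_{\omega_k}q_k$, this says that
$\bu$ is a variational Nash equilibrium, that is, every player satisfies
its first-order condition. For $\zeta=0$, the values of $u_k$ outside
$\omega_k$ play no role and have been set to zero.

\begin{Remark}\label{RemAdj}
The adjoint states can be prescribed. Let $q_k\in H^1_0(\Omega)$ with
$\mA^*q_k\in L^2(\Omega)$, and let $\bu$ satisfy \eqref{Equi}. Then
$(\bu,\bd)$ is an equilibrium pair for $d_k=y_\bu+\mA_b^*q_k$, where
$b=f_y(\cdot,y_\bu)$.
\end{Remark}

Let $D(x)$ be the second smallest of the numbers $\dist(x,\omega_k)$,
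counted with multiplicity, with $D=\infty$ if $m=1$. For $m\ge2$, $D$ is
$1$-Lipschitz. We put
\[
 \Lambda(t)=\left(1+\int_\Omega\frac{dx}{t+D(x)^4}\right)^{1/2},\qquad t>0.
\]
This function is nonincreasing, and for $0<t\le1\le M$,
\begin{equation}\label{Lam}
 t\Lambda(t)^2\le1+|\Omega|,\qquad \Lambda(t)^2\le M\Lambda(Mt)^2.
\end{equation}

\begin{Definition}
Let $\eps>0$, $\zeta\ge0$ and $r\in(0,\infty]$. The \emph{stability
modulus} $\Theta_r(\eps,\zeta)$ is the supremum of $\|y_{\bu'}-y_\bu\|$
over all equilibrium pairs $(\bu,\bd)$, $(\bu',\bd')$ with
$\max_k\|d_k'-d_k\|\le\eps$ whose tracking errors are at most
$r/\Lambda(\eps+\zeta)$.
\end{Definition}

Thus $\Theta_\infty$ is the global modulus of continuity of the
equilibrium state.

\subsection{Assumptions and auxiliary results}

\textbf{(A1)} The function $f$ is a Carath\'eodory function of class
$C^2$ in $y$, with $f(\cdot,0)\in L^2(\Omega)$ and $f_y\ge0$. For $y$ in
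bounded sets, $f_y$ and $f_{yy}$ are bounded and $f_{yy}$ is Lipschitz
in $y$, uniformly in $x$.

\smallskip\noindent
\textbf{(A2)} The set $\Omega\subset\R^N$, $N\le3$, is a bounded
Lipschitz domain. The coefficients $a_{ij}$ are Lipschitz and uniformly
elliptic.

\smallskip\noindent
\textbf{(A3)} Each $\omega_k\subset\Omega$ is nonempty and measurable,
and every ball centered in $\omega_k$ meets it in a set of positive
measure.

\smallskip
Any set of positive measure satisfies (A3) after a null set is removed.
The regions may overlap. The constants $c,C>0$ may depend on
$\Omega,\mA,f,m$ and the regions, but never on $\eps$, $\zeta$ or the
targets. The symbol $\asymp$ denotes two-sided bounds with such
constants. We call $f$ \emph{affine} if $f_{yy}=0$.

Equation \eqref{State} is uniquely solvable, and the states of
admissible controls are uniformly bounded \cite[Chapter~4]{Tr10}. On
their range we have $0\le f_y\le\bar b$ and $|f_{yy}|\le L$, with $L=0$
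for affine $f$. For two admissible controls $\bu,\bu'$ with states
$y,y'$, we use the notation
\begin{gather*}
 w=y'-y,\qquad v_k=\one_{\omega_k}(u_k'-u_k),\\
 b=f_y(\cdot,y),\qquad b'=f_y(\cdot,y'),\qquad
 \hat b=\int_0^1f_y(\cdot,y+sw)\,ds.
\end{gather*}
Then
\begin{equation}\label{Diff}
 \mA_{\hat b}w=\sum_kv_k,\qquad
 |b'-b|,\ |\hat b-b|,\ |\hat b-b'|\le L|w|.
\end{equation}

\begin{Lemma}
Assume {\rm(A2)} and let $U\Subset\Omega$ be open. Uniformly in
$0\le b\le\bar b$ and $g\in L^2(\Omega)$,
\begin{gather}
 \|S_bg\|_{L^\infty(\Omega)}+\|S_bg\|_{H^2(U)}\le C\|g\|,\qquad
 \|S_bg\|\le C\|g\|_{L^1(\Omega)},\label{Ell}\\
 \inf_US_bg\ge c\int_Ug\,dx\quad\mbox{if }g\ge0.\label{Har}
\end{gather}
The same holds for $S_b^*$.
\end{Lemma}
\begin{proof}
The first estimate follows from \cite[Theorems~8.8 and 8.16]{GT}, and
the second is dual to the $L^\infty$ bound. For \eqref{Har}, take
$0\le\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $U$. Then
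$\int_Ug\le(S_bg,\mA_b^*\chi)\le C\|S_bg\|_{L^1(\supp\chi)}$. The last
norm is at most $C\inf_US_bg$ by the weak Harnack inequality
\cite[Theorem~8.18]{GT}, applied along chains of balls.
\end{proof}

The next lemma uses an idea of Ahmad Ali, Deckelnick, and Hinze
\cite{ADH16}: a stationary point with a small adjoint state is a global
minimizer.

\begin{Lemma}\label{LemNash}
Assume {\rm(A1)--(A3)}. There is $R_0>0$, independent of $\zeta\ge0$,
such that in every equilibrium pair with tracking error at most $R_0$,
each $u_k$ solves \eqref{Game} globally. Thus $\bu$ is a Nash
equilibrium in the classical sense.
\end{Lemma}
\begin{proof}
Let $\bu'$ differ from $\bu$ only in the component $k$, and put
$v=u_k'-u_k$. The adjoint equation gives
\begin{align*}
 J_k(\bu')-J_k(\bu)={}&\tfrac12\|w\|^2+\tfrac\zeta2\|v\|^2
 +(\zeta u_k-\one_{\omega_k}q_k,v)\\
 &+\big(q_k,f(\cdot,y')-f(\cdot,y)-bw\big).
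\end{align*}
The third term is nonnegative by \eqref{Equi}. So the sum is at least
$\frac12(1-L\|q_k\|_{L^\infty})\|w\|^2$, and \eqref{Ell} applies.
\end{proof}

\subsection{Material on full stability}

Let $\zeta>0$. Following \cite{QW20}, subtract a tilt $(u_k^*,u_k)$ from
each cost, and perturb the targets, the right-hand side of \eqref{State}
and the bounds by a parameter $\be$. An equilibrium is (Lipschitzian)
\emph{fully stable} if the map from $(\bu^*,\be)$ to the variational
Nash equilibria has a single-valued localization $\vartheta$ around it
such that, for some $\kappa,\ell>0$,
\[
 \big\|\bu_1^*-\bu_2^*-2\kappa\big(\vartheta(\bu_1^*,\be_1)
 -\vartheta(\bu_2^*,\be_2)\big)\big\|
 \le\|\bu_1^*-\bu_2^*\|+\ell\|\be_1-\be_2\|.
\]
Consider an equilibrium pair with state $y$ and a direction $\bv$. Put
$z_k=S_b(\one_{\omega_k}v_k)$ and $z=\sum_kz_k$. The derivative of $q_k$
in this direction is $-S_b^*(z+q_kf_{yy}(\cdot,y)z)$. Hence the
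derivative of $(\nabla_{u_k}J_k)_{k}$ has the quadratic form
\begin{equation}\label{Q}
 \mQ(\bv)=\zeta\|\bv\|^2+\|z\|^2
 +\sum_k\int_\Omega q_kf_{yy}(x,y)\,z\,z_k\,dx.
\end{equation}

\begin{Theorem}[{\cite[Theorem~4.12]{QW20}}]\label{ThmQW}
Assume {\rm(A1)--(A3)} and $\zeta>0$. An equilibrium is fully stable if
and only if $\mQ(\bv)>0$ for all $\bv\ne0$ such that
$v_k(\zeta u_k-\one_{\omega_k}q_k)=0$ a.e. for every $k$.
\end{Theorem}

\section{Upper bounds for the stability modulus}

In this section we prove the positive results. They rest on an estimate
of one player's contribution to the state in terms of the total state.

\begin{Lemma}\label{LemShare}
Assume {\rm(A2)}, {\rm(A3)} and let $0<t\le1$. There is a set
$Z\subset\Omega$ with $|Z|\le Ct\Lambda(t)^2$ and the following
property. Let $0\le b\le\bar b$, let $v_k\in L^2(\Omega)$ vanish outside
$\omega_k$, and put $z_k=S_bv_k$, $z=\sum_kz_k$. Then, with $C$
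independent of $t$,
\[
 \|z_k\|\le C\Lambda(t)\|z\|+C\sum_l\|v_l\|_{L^1(Z)},\qquad k=1,\ldots,m.
\]
\end{Lemma}
\begin{proof}
The case $m=1$ is trivial. Let $m\ge2$, $h=t^{1/4}$ and $\rho=h+D$. The
function $\rho$ is bounded on $\Omega$, and $\|\rho^{-2}\|\le\Lambda(t)$.

Fix $k$. There are smooth functions on $\R^N$ with
\[
 \delta_1\asymp h+\dist(\cdot,\omega_k),\qquad
 \delta_2\asymp h+\dist\Big(\cdot,\bigcup_{l\ne k}\omega_l\Big),
\]
and $|\nabla\delta_i|\le C$, $|\nabla^2\delta_i|\le C/\delta_i$. Indeed,
embed the closures of the two sets in $\R^N\times\{0\}$, and evaluate
their regularized distances in $\R^{N+1}$
\cite[Chapter~VI, Theorem~2]{Stein} at $(x,h)$. Put
$\eta=\Psi(\delta_1/\delta_2)$, where $0\le\Psi\le1$ is smooth, equals
$1$ on $(0,1/2]$ and vanishes on $[2,\infty)$. Where
$1/2\le\delta_1/\delta_2\le2$, both $\delta_i$ are at least $c\rho$.
Therefore
\[
 |\nabla\eta|\le C\rho^{-1},\qquad|\nabla^2\eta|\le C\rho^{-2}.
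\]
Let $Z=\{x\in\Omega\mid D(x)\le C_*h\}$ with a large constant $C_*$.
Then $\eta=1$ on $\omega_k\setminus Z$ and $\eta=0$ on
$\omega_l\setminus Z$ for $l\ne k$. Also
$|Z|\le(1+C_*^4)t\Lambda(t)^2$.

Let $\|g\|\le1$ and $\phi=S_b^*g$, so that $\|\phi\|_{L^\infty}\le C$.
Testing the equation for $\phi$ with $\rho^{-2}\phi$ gives
\[
 c\|\rho^{-1}\nabla\phi\|^2\le\|\rho^{-2}\phi\|
 +C\|\rho^{-2}\phi\|\,\|\rho^{-1}\nabla\phi\|,
\]
and hence $\|\rho^{-1}\nabla\phi\|\le C\Lambda(t)$. Since the
coefficients are Lipschitz,
\[
 |\mA_b^*(\eta\phi)|\le|g|+C\rho^{-1}|\nabla\phi|+C\rho^{-2}|\phi|,
\]
so $\|\mA_b^*(\eta\phi)\|\le C\Lambda(t)$. Finally,
\[
 (z_k,g)=(v_k,\phi)=\big(z,\mA_b^*(\eta\phi)\big)
 +\Big(v_k-\eta\sum_lv_l,\phi\Big),
\]
and $v_k-\eta\sum_lv_l$ vanishes outside $Z$. We take the supremum over
$g$.
\end{proof}

\begin{Theorem}\label{ThmUpper}
Assume {\rm(A1)--(A3)}. There are $C>0$ and $r_0\in(0,\infty]$, with
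$r_0=\infty$ if $f$ is affine, such that the following holds.
\begin{itemize}
\item[{\rm(i)}] If $\eps>0$, $\zeta\ge0$ and $\eps+\zeta\le1$, then
$\Theta_{r_0}(\eps,\zeta)\le C\eps\Lambda(\eps+\zeta)$.
\item[{\rm(ii)}] If $0<\zeta\le1$, then every equilibrium with tracking
error at most $r_0/\Lambda(\zeta)$ is fully stable.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) Put $t=\eps+\zeta$ and $\Lambda=\Lambda(t)$, and take two pairs as
in the definition of $\Theta_{r_0}$. We have
$\mA_{\hat b}^*(q_k'-q_k)=g_k-w$, where
\[
 g_k=d_k'-d_k+(\hat b-b')q_k'-(\hat b-b)q_k.
\]
By \eqref{Diff} and \eqref{Ell},
$\|g_k\|\le\eps+CLr_0\Lambda^{-1}\|w\|$. For affine $f$, the terms
containing $L$ are absent here and below. With $z_k=S_{\hat b}v_k$ we
have $\sum_kz_k=w$, and so
\[
 X^2:=\|w\|^2+\sum_k(v_k,q_k'-q_k)=\sum_k(z_k,g_k).
\]
By \eqref{Mono}, $X^2\ge\|w\|^2+\zeta\|\bv\|^2$. Let $Z$ be the set from
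Lemma~\ref{LemShare}. If $\zeta\le\eps$, then
$\|v_l\|_{L^1(Z)}\le2|Z|\le C\eps\Lambda^2$. If $\zeta>\eps$, then
$\|v_l\|_{L^1(Z)}\le|Z|^{1/2}\|v_l\|\le C\Lambda X$. In both cases
$\|z_k\|\le C\Lambda(X+\eps\Lambda)$, whence
\[
 X^2\le C_1(\eps\Lambda+Lr_0X)(X+\eps\Lambda).
\]
Choose $r_0$ with $C_1Lr_0\le1/2$. Then $X\le C\eps\Lambda$, that is,
\begin{equation}\label{Energy}
 \|w\|^2+\sum_k(v_k,q_k'-q_k)\le C\eps^2\Lambda(\eps+\zeta)^2.
\end{equation}

(ii) Lemma~\ref{LemShare} with $t=\zeta$ gives
$\|z_k\|\le C\Lambda(\zeta)(\|z\|+\sqrt\zeta\|\bv\|)$ in \eqref{Q}. Also
$\|q_k\|_{L^\infty}\le Cr_0/\Lambda(\zeta)$. Hence
$\mQ(\bv)\ge(1-CLr_0)(\|z\|^2+\zeta\|\bv\|^2)$. We decrease $r_0$ if
necessary and apply Theorem~\ref{ThmQW}.
\end{proof}

\section{Lower bounds for the stability modulus}

We now show that both parts of Theorem~\ref{ThmUpper} are sharp.
Throughout this section, $m\ge2$ and $t=\eps+\zeta\le1$.

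\subsection{General case for the control regions}

Fix an open set $U\Subset\Omega$ and functions
$\chi,\tilde\chi\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ on $U$ and
$\tilde\chi=1$ on $\supp\chi$.

\begin{Definition}
A \emph{window system} $\mW$ is a finite family of open balls $W$, each
with a radius $s_W\le1$ and an \emph{owner} $k(W)\in\{1,\ldots,m\}$,
such that the concentric triples $3W$ are disjoint and lie in $U$. For
$P\in H^2(U)$ and $\tau>0$ we put
\begin{align*}
 \sigma^2&=1+\sum_{W\in\mW}s_W^{N-4},\\
 \mE_\tau(P)&=\sum_{W\in\mW}
 \big|\{x\in W\cap\omega_{k(W)}\mid |P(x)-k(W)|>\tau\}\big|.
\end{align*}
\end{Definition}

The following lemma is the main construction. It makes the game fit a
function $P$ to the value $k(W)$ on each window. The $H^2$ norm of $P$
then bounds the amplification of a target perturbation from below.

\begin{Lemma}\label{LemWin}
Assume {\rm(A1)--(A3)}, and let $\mW$ be a window system with
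$t\sigma^2\le1$. There are equilibrium pairs $(\bu,\bd)$, $(\bu',\bd')$
with tracking errors at most $Ct\sigma$, and a function $P\in H^2(U)$,
such that
\[
 \max_k\|d_k'-d_k\|\le C_0\eps,\qquad
 \eps\|P\|_{H^2(U)}\le C\|y_{\bu'}-y_\bu\|,
\]
and $\mE_\tau(P)\le C\tau^{-2}t\sigma^2$ for $0<\tau\le1$. The constants
$C$ and $C_0\ge1$ do not depend on $\mW$.
\end{Lemma}
\begin{proof}
Choose cutoffs $\xi_W\in C_c^\infty(2W;[0,1])$ with $\xi_W=1$ on $W$,
and $\hat\xi_W\in C_c^\infty(3W;[0,1])$ with $\hat\xi_W=1$ on $2W$. We
take their derivatives of order $i\le2$ bounded by $Cs_W^{-i}$. Put
\[
 q_k=(\zeta+m\eps)\Big(\tilde\chi-\sum_{k(W)=k}\xi_W\Big),\qquad
 \Phi=\eps\sum_{W\in\mW}k(W)\hat\xi_W.
\]
Let $\bu$ satisfy \eqref{Equi}, with $u_k=0$ where $q_k=0$. Let $y$ be
its state and $b=f_y(\cdot,y)$, and define $\bd$ by
Remark~\ref{RemAdj}. Since the balls $3W$ are disjoint,
\begin{equation}\label{Sizes}
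 \|\mA_b^*q_k\|\le Ct\sigma,\qquad\|\mA_b^*\Phi\|\le C\eps\sigma.
\end{equation}
We claim that
\begin{equation}\label{Frozen}
 u_k\in\Gamma(q_k+k\eps\chi-\Phi)\quad\mbox{a.e. in }\omega_k.
\end{equation}
Indeed, $k\eps\chi=\Phi$ outside $\supp\chi$ and on each $2W$ with
$k(W)=k$. At all other points, $q_k=\zeta+m\eps$ and $u_k=1$. There the
argument in \eqref{Frozen} is at least $\zeta$, because $\Phi\le m\eps$.

Next, let $\bu'$ minimize the continuous convex functional
\[
 \frac12\Big\|S_b\sum_k(u_k'-u_k)\Big\|^2
 +\sum_k\Big(\frac\zeta2\|u_k'\|^2-(q_k+k\eps\chi,u_k')\Big)
\]
over the admissible controls with $u_k'=0$ outside $\omega_k$. Put
$z=S_b\sum_kv_k$ and $p=S_b^*z$. The optimality condition reads
\[
 u_k'\in\Gamma(q_k')\ \mbox{ a.e. in }\omega_k,\qquad
 q_k':=q_k+k\eps\chi-p.
\]
We compare this with \eqref{Frozen}. By \eqref{Mono}, $v_k(\Phi-p)\ge0$
a.e. for every $k$. Moreover,
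\[
 \sum_k(v_k,\Phi-p)=(z,\mA_b^*\Phi)-\|z\|^2.
\]
Together with \eqref{Sizes}, this gives
\begin{equation}\label{Fit}
 \|z\|\le C\eps\sigma,\qquad\sum_k(v_k,\Phi-p)\le C\eps^2\sigma^2.
\end{equation}
Put $P=p/\eps$. On $W\cap\omega_k$ with $k=k(W)$, we have $q_k=u_k=0$
and $\Phi=k\eps$. So $v_k\in\Gamma(\Phi-p)$ and $\Phi-p=\eps(k-P)$
there. The bound for $\mE_\tau(P)$ follows from \eqref{Gain} and
\eqref{Fit}.

Now define $\bd'$ from $\bu'$ and $q_k'$ by Remark~\ref{RemAdj}. By
\eqref{Diff},
\[
 \mA_{\hat b}(w-z)=(b-\hat b)z,\qquad\mA_b(w-z)=(b-\hat b)w.
\]
Since $b-\hat b$ is bounded, these equations give $\|w\|\asymp\|z\|$.
Thus $\|p\|_{H^2(U)}\le C\|w\|$. The $L^1$ estimate in \eqref{Ell} also
yields
\[
 \|w-z\|\le C\|w\|\,\|z\|\le C\eps^2\sigma^2\le C\eps.
\]
By \eqref{Sizes} and \eqref{Fit}, $\|\mA_b^*q_k'\|\le Ct\sigma$. Hence
$\|q_k'\|_{L^\infty}\le Ct\sigma$ and
$\|\mA_{b'}^*q_k'\|\le Ct\sigma$, which bounds the second tracking
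error. Finally,
\[
 d_k'-d_k=(w-z)+k\eps\mA_b^*\chi+(b'-b)q_k',
\]
and the last term has norm at most
$C\|w\|t\sigma\le C\eps t\sigma^2\le C\eps$.
\end{proof}

Since $\Lambda$ is nonincreasing, these pairs are admissible in the
definition of $\Theta_r(C_0\eps,\zeta)$ as soon as their tracking errors
are at most $r/\Lambda(t)$.

\begin{Theorem}\label{ThmTouch}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[{\rm(i)}] If the closures $\bar\omega_k$ are pairwise disjoint,
then $\Lambda$ is bounded and $\Theta_{r_0}(\eps,\zeta)\le C\eps$.
\item[{\rm(ii)}] If two of the closures have a common point in $\Omega$,
then $\Theta_r(\eps,\zeta)/\eps\to\infty$ as $\eps+\zeta\to0$, for every
$r>0$.
\end{itemize}
\end{Theorem}
\begin{proof}
In case (i), $D$ is bounded away from zero and Theorem~\ref{ThmUpper}
applies.

For (ii), let $x_0\in\bar\omega_k\cap\bar\omega_l\cap\Omega$ with
$k\ne l$, and let $U\Subset\Omega$ be a ball around $x_0$. Fix a small
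$s>0$. By (A3), there is a system of two windows in $B_s(x_0)$, with
owners $k$ and $l$, each meeting its owner's region in positive measure.
Here $\sigma$ does not depend on $t$. By \eqref{Lam}, for small $t$
Lemma~\ref{LemWin} applies and gives tracking errors at most
$r/\Lambda(t)$. Since $\mE_{1/4}(P)\to0$ as $t\to0$, the oscillation of
$P$ on $B_s(x_0)$ is eventually at least $1/2$. The embedding
$H^2(U)\subset C^{0,1/2}(\bar U)$ gives
$\Theta_r(C_0\eps,\zeta)\ge c\eps s^{-1/2}$ for small $t$, with $c$
independent of $s$. As $s$ was arbitrary, (ii) follows.
\end{proof}

\subsection{Case of control regions with a density condition}

To obtain the exact rate, we use two more assumptions.

\smallskip\noindent
\textbf{(A4)} There is $c_*>0$ such that
$|\omega_k\cap B_s(x)|\ge c_*s^N$ for all $k$, $x\in\omega_k$ and
$0<s\le1$.

\smallskip\noindent
\textbf{(A5)} There are a compact set $K\subset\Omega$ and $C>0$ such
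that
\[
 \Lambda(T)^2\le C\Big(1+\int_K\frac{dx}{T+D(x)^4}\Big),\qquad0<T\le1.
\]
Lipschitz subdomains satisfy (A4). Assumption (A5) excludes contact that
is concentrated at $\partial\Omega$, where all adjoint states vanish. It
holds if all regions, or all but one, are relatively compact in
$\Omega$. It also holds if two regions overlap in positive measure.

Put $\rho_0=\frac1{10}\min\{1,\dist(K,\partial\Omega)\}$. From now on,
$U$ contains the $4\rho_0$-neighborhood of $K$ and meets every
$\omega_k$ in positive measure.

We need an elementary fact. If $\pi$ is an affine function, $B$ is a
ball and $E\subset B$ has measure at least $\lambda|B|$, then
\begin{equation}\label{Affine}
 \sup_B|\pi|^2\le\frac{C_\lambda}{|E|}\int_E\pi^2\,dx.
\end{equation}
Indeed, the subset of $B$ where $|\pi|<s\sup_B|\pi|$ has measure at most
$Cs|B|$, which is less than $|E|/2$ for a small $s$ depending on
$\lambda$.

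\begin{Lemma}\label{LemBalls}
Assume {\rm(A2)--(A5)} and let $0<T\le1$. The following holds with
constants independent of $T$.
\begin{itemize}
\item[{\rm(i)}] There are finitely many disjoint balls
$B_j=B_{4\rho_j}(x_j)\subset U$ and players $k_j\ne l_j$ such that
$\rho_j^4\ge T$,
\[
 |\omega_k\cap B_{2\rho_j}(x_j)|\ge c_*\rho_j^N\ \mbox{ for }k\in\{k_j,l_j\},
 \qquad1+\sum_j\rho_j^{N-4}\asymp\Lambda(T)^2.
\]
\item[{\rm(ii)}] There are a constant $\tau\in(0,1]$ and a window system
with $\sigma\le C\Lambda(T)$ such that, for all $P\in H^2(U)$,
\begin{equation}\label{Count}
 \Lambda(T)^2\le C\big(1+\|P\|_{H^2(U)}^2+T^{-1}\mE_\tau(P)\big).
\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Put $\rho=T^{1/4}+D$ and $K_T=\{x\in K\mid\rho(x)\le\rho_0\}$. We
select the smallest balls first. Let $x_j$ minimize $\rho$ over the
compact set of those $x\in K_T$ for which the open ball
$B_{4\rho(x)}(x)$ misses $B_1,\ldots,B_{j-1}$, and put
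$\rho_j=\rho(x_j)$. The process stops, since $\rho\ge T^{1/4}$. Two
regions have points at distance less than $\rho_j$ from $x_j$, so (A4)
gives the measure bound.

For $x\in K_T$, let $j$ be the first index for which $B_j$ meets
$B_{4\rho(x)}(x)$. Then $\rho_j\le\rho(x)$ and $|x-x_j|\le8\rho(x)$.
Since $N<4$,
\[
 \int_{K_T}\rho^{-4}dx\le
 \sum_j\int_{\R^N}\max\{\rho_j,|x-x_j|/8\}^{-4}dx=C\sum_j\rho_j^{N-4}.
\]
With (A5), this gives $\Lambda(T)^2\le C(1+\sum_j\rho_j^{N-4})$. The
reverse inequality holds because the $B_j$ are disjoint and
$\rho\le5\rho_j$ on $B_j$.

(ii) Let $s_j=\lambda_0\rho_j$, where the constant $\lambda_0\le1/2$ is
so small that a ball of radius $6s_j$ has measure at most
$c_*\rho_j^N/2$. Cover $\omega_{k_j}\cap B_{2\rho_j}(x_j)$ by a bounded
number of balls of radius $s_j$ centered in this set. One of them,
$W_j$, meets $\omega_{k_j}$ in measure at least $2\lambda|B_j|$, for a
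constant $\lambda>0$. The same argument for
$(\omega_{l_j}\cap B_{2\rho_j}(x_j))\setminus6W_j$ gives a ball $W_j'$
with the analogous property, after decreasing $\lambda$. The balls
$3W_j$ and $3W_j'$ are disjoint and lie in $B_j$. With the owners $k_j$
and $l_j$ we obtain a window system, and $\sigma\le C\Lambda(T)$ by (i).

Let $\mE_j$ be the contribution of $W_j$ and $W_j'$ to $\mE_\tau(P)$. We
claim that, for a small constant $\tau$ and every $j$,
\begin{equation}\label{Alt}
 \mE_j\ge\lambda|B_j|\qquad\mbox{or}\qquad
 \|\nabla^2P\|_{L^2(B_j)}^2\ge\tau^2\rho_j^{N-4}.
\end{equation}
Suppose that both fail. By the Poincar\'e and Sobolev inequalities, some
affine $\pi$ satisfies
\[
 \sup_{B_j}|P-\pi|\le C\rho_j^{2-N/2}\|\nabla^2P\|_{L^2(B_j)}\le C\tau.
\]
Then $|\pi-k_j|\le C\tau$ on a set of measure at least $\lambda|B_j|$.
By \eqref{Affine}, the same holds on all of $B_j$ with a larger $C$.
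Likewise $|\pi-l_j|\le C\tau$ on $B_j$. For small $\tau$ this
contradicts $|k_j-l_j|\ge1$.

Since $\rho_j^4\ge T$, \eqref{Alt} gives
$\rho_j^{N-4}\le C(T^{-1}\mE_j+\|\nabla^2P\|_{L^2(B_j)}^2)$. Summation
over $j$ and (i) yield \eqref{Count}.
\end{proof}

\begin{Theorem}\label{ThmLower}
Assume {\rm(A1)--(A5)}. For every $r\in(0,\infty]$ there are $c,t_0>0$
such that
\[
 \Theta_r(\eps,\zeta)\ge c\,\eps\Lambda(\eps+\zeta)
 \qquad\mbox{for }\eps>0,\ \zeta\ge0,\ \eps+\zeta\le t_0.
\]
Consequently, for every $r\le r_0$ and in the same range of
$(\eps,\zeta)$,
\[
 \Theta_r(\eps,\zeta)\asymp
 \eps\left(1+\int_\Omega\frac{dx}{\eps+\zeta+D(x)^4}\right)^{1/2}.
\]
\end{Theorem}
\begin{proof}
Let $M\ge1$ and $T=Mt\le1$, and take the window system of
Lemma~\ref{LemBalls}(ii). By \eqref{Lam},
\[
 t\sigma^2\le CM^{-1},\qquad t\sigma\Lambda(t)\le CM^{-1/2},
\]
with $C$ independent of $M$. So for large $M$, Lemma~\ref{LemWin}
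applies and gives two pairs with tracking errors at most $r/\Lambda(t)$.
Inserting its function $P$ into \eqref{Count}, we get
\[
 \Lambda(T)^2\le C\big(1+\eps^{-2}\|w\|^2+M^{-1}\Lambda(T)^2\big),
\]
again with $C$ independent of $M$. Fix $M$ so large that the last term
is absorbed. By \eqref{Lam},
\begin{equation}\label{Almost}
 \eps\Lambda(t)\le C\big(\eps+\Theta_r(C_0\eps,\zeta)\big).
\end{equation}

It remains to bound the modulus from below by $c\eps$. Compare the pair
$\bu=0$, $d_k=y_0$ with the pair that Remark~\ref{RemAdj} gives for
$u_k'=\eps\chi\one_{\omega_k}$ and $q_k'=\zeta\eps\chi$. The tracking
errors are at most $C\zeta\eps$, which is below $r/\Lambda(t)$ for small
$t$. The targets differ by at most $C_0\eps$, after enlarging $C_0$.
Finally,
\[
 (w,\mA_{\hat b}^*\chi)=\eps\sum_k\int_{\omega_k}\chi^2dx,
\]
so $\|w\|\ge c\eps$. With \eqref{Almost} we obtain
$\Theta_r(C_0\eps,\zeta)\ge c\eps\Lambda(t)\ge
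c\eps\Lambda(C_0\eps+\zeta)$. Replacing $\eps$ by $\eps/C_0$ proves the
lower bound. The upper bound is Theorem~\ref{ThmUpper}(i).
\end{proof}

The tracking errors in this proof are $O(\sqrt t)$. By
Lemma~\ref{LemNash}, the lower bound is therefore attained by classical
Nash equilibria when $t$ is small.

The next result shows that the range in Theorem~\ref{ThmUpper}(ii) has
the right order. It applies to all small $\zeta$ when two regions touch,
since then $\Lambda(\zeta)\to\infty$.

\begin{Theorem}\label{ThmRadius}
Assume {\rm(A1)--(A5)} and that $f_{yy}(\cdot,y_0)\ne0$ on a set of
positive measure. There are $C,\Lambda_0>0$ with the following property.
For every $\zeta\in(0,1]$ with $\Lambda(\zeta)\ge\Lambda_0$, some
targets admit a classical Nash equilibrium that has tracking error at
most $C/\Lambda(\zeta)$ and is not fully stable.
\end{Theorem}
\begin{proof}
Choose $\nu>0$ such that $E=\{|f_{yy}(\cdot,y_0)|\ge2\nu\}$ has positive
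measure. Choose two balls $O_1,O_2\Subset\Omega$ at positive distance,
each meeting $E$ in positive measure. By \eqref{Diff} and \eqref{Ell},
we can take them so small that
\begin{equation}\label{Near}
 |f_{yy}(\cdot,y_\bu)-f_{yy}(\cdot,y_0)|\le\nu
\end{equation}
for all admissible $\bu$ vanishing outside $O_1\cup O_2$. Enlarge $U$ so
that it contains both balls.

Write $\Lambda=\Lambda(\zeta)$ and apply Lemma~\ref{LemBalls}(i) with
$T=\zeta$. The balls $B_j$ that meet both $O_1$ and $O_2$ have radii
bounded below, so they contribute at most $C$ to $\sum_j\rho_j^{N-4}$.
For large $\Lambda_0$, there are thus a player $k$, a ball
$O\in\{O_1,O_2\}$ and an index set $J$ with
\[
 k_j=k\ \mbox{ and }\ B_j\cap O=\emptyset\ \mbox{ for }j\in J,\qquad
 \sum_{j\in J}\rho_j^{N-4}\asymp\Lambda^2.
\]

We construct a direction in which the other players almost cancel the
action of player $k$. For $j\in J$, let $\pi_j$ be the affine function
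for which
\[
 g_j=\Lambda^{-1}\rho_j^{-4}\one_{\omega_k\cap B_j}
 -\Lambda^{-1}\rho_j^{-4}\pi_j\one_{\omega_{l_j}\cap B_j}
\]
is orthogonal to all affine functions. Testing with $\pi_j$ and using
\eqref{Affine}, we get $|\pi_j|\le C$ on $B_j$. Define $\bv$ by giving
the first term of each $g_j$ to player $k$ and the second to player
$l_j$. For $\phi\in H^2(U)$, the Poincar\'e inequality gives
\[
 \sum_{j\in J}|(g_j,\phi)|\le
 \frac C\Lambda\sum_{j\in J}\rho_j^{N/2-2}\|\nabla^2\phi\|_{L^2(B_j)}
 \le C\|\phi\|_{H^2(U)}.
\]
Also $\rho_j^4\ge\zeta$, $v_k\ge0$ and $\int_\Omega v_k\asymp\Lambda$.
By duality, \eqref{Ell} and \eqref{Har}, the functions $z_k=S_bv_k$ and
$z=S_b\sum_lv_l$ satisfy, uniformly in $0\le b\le\bar b$,
\begin{equation}\label{Dir}
 \|z\|^2+\zeta\|\bv\|^2\le C,\qquad\|z_k\|\le C\Lambda,\qquad
 z_k\ge c\Lambda\ \mbox{ on }O.
\end{equation}
Fix $l\ne k$. Let $\bv^0$ have the component $\one_{\omega_l}$ for
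player $l$ and zero otherwise. Then $z^0=S_b\one_{\omega_l}$ is bounded,
and $z^0\ge c$ on $O$.

Let $y$ be any state satisfying \eqref{Near}. For
$\psi_0=-\one_{E\cap O}\operatorname{sign}f_{yy}(\cdot,y_0)$ we have
\[
 \int_\Omega\psi_0f_{yy}(x,y)z^0z_k\,dx\le-2c_1\Lambda
\]
with a constant $c_1>0$. Replacing $\psi_0$ by $\psi$ changes this
integral by at most $C\Lambda\|\psi-\psi_0\|$. So we can fix
$\psi\in C_c^\infty(O)$ with $|\psi|\le1$, one for each of the two balls
and independent of $\zeta$, for which the integral is at most
$-c_1\Lambda$. By \eqref{Dir}, a large constant $\theta$ then gives
\[
 \int_\Omega\psi f_{yy}(x,y)(z+\theta z^0)z_k\,dx
 \le C\Lambda-\theta c_1\Lambda\le-\Lambda.
\]

Finally, apply Remark~\ref{RemAdj} with $q_k=s\psi$, $s>0$, and all
other adjoint states equal to zero. The control vanishes outside $O$, so
\eqref{Near} holds. The tracking error is at most $Cs$. The gradient of
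player $k$ vanishes outside $O$, where $v_k$ is supported, and the other
gradients vanish everywhere. Thus $\bv+\theta\bv^0$ is one of the
directions in Theorem~\ref{ThmQW}. By \eqref{Q},
\[
 \mQ(\bv+\theta\bv^0)\le C_2-s\Lambda
\]
with $C_2$ independent of $s$. For $s=2C_2/\Lambda$ the equilibrium is
not fully stable. It is a classical one by Lemma~\ref{LemNash} if
$\Lambda_0$ is large.
\end{proof}

\subsection{Case of an affine state equation}

For affine $f$, the equilibria minimize a convex functional over the
admissible set, as in the proof of Lemma~\ref{LemWin}. They exist for
all targets, and their state is unique. Let the \emph{uniform exponent}
be the supremum of all $\theta$ such that
$\Theta_\infty(\eps,\zeta)\le C\eps^\theta$ for all small $\eps$ and
$\zeta$.

\begin{Theorem}\label{ThmExp}
Assume {\rm(A1)--(A5)} and let $f$ be affine.
\begin{itemize}
\item[{\rm(i)}] Suppose that
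$|\{x\in\Omega\mid D(x)\le s\}|\asymp s^\gamma$ for small $s$, where
$0\le\gamma\le N$. Then, for small $\eps+\zeta$,
\begin{equation}\label{Power}
 \Theta_\infty(\eps,\zeta)\asymp\eps\,(\eps+\zeta)^{-(4-\gamma)/8},
\end{equation}
and the uniform exponent is $(4+\gamma)/8$.
\item[{\rm(ii)}] If $\gamma>0$ in {\rm(i)}, this order is attained along
one fixed ray. Namely, for the targets $d_k'=y_0+\eps k\mA_b^*\chi$ the
distance of the equilibrium state from $y_0$ has the order
\eqref{Power}.
\item[{\rm(iii)}] The uniform exponent always belongs to
$[1/2,(N+4)/8]\cup\{1\}$. Every value in this set occurs for two regions
satisfying {\rm(A3)--(A5)}.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) We have
\[
 \Lambda(t)^2=1+\int_0^\infty|\{x\in\Omega\mid D(x)\le s\}|\,
 \frac{4s^3\,ds}{(t+s^4)^2}\asymp t^{\gamma/4-1},
\]
and Theorem~\ref{ThmLower} applies with $r=r_0=\infty$.

(ii) We compare with the pair $\bu=0$, $d_k=y_0$. Put
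$P=\eps^{-1}S_b^*w$, so that $q_k'=\eps(k-P)$ on $U$. By
\eqref{Energy},
\[
 \|w\|^2+\sum_k(u_k',q_k')\le C\eps^2\Lambda(t)^2.
\]
This gives the upper bound. With \eqref{Gain}, it also gives
$\mE_\tau(P)\le C\tau^{-2}t\Lambda(t)^2$ for every window system. Now
\eqref{Count} with $T=Mt\le1$ yields
\[
 cM^{\gamma/4-1}\Lambda(t)^2\le1+\eps^{-2}\|w\|^2+M^{-1}\Lambda(t)^2.
\]
Since $\gamma>0$, the last term is absorbed for a large fixed $M$. The
term $1$ is then absorbed for small $t$.

(iii) By \eqref{Lam} and Theorem~\ref{ThmUpper}, the exponent is at
least $1/2$. If the closures of the regions are disjoint, $\Lambda$ is
bounded and the exponent is $1$. If two closures share a point $x_0$,
then $D(x)\le|x-x_0|$ and $\Lambda(t)^2\ge ct^{N/4-1}$. By
Theorem~\ref{ThmLower}, the exponent is then at most $(N+4)/8$.

Two separated balls give the value $1$, and two coinciding balls give
$1/2$. For $0<\gamma\le N$, take a compact null set $F\subset\Omega$
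with $|\{\dist(\cdot,F)\le s\}|\asymp s^\gamma$, namely a point or a
self-similar Cantor set of dimension $N-\gamma$. Consider the Whitney
cubes of $\R^N\setminus F$ \cite[Chapter~VI]{Stein} with side length
below a small constant. In a cube of side $a$, place two balls of radius
$a/10$, whose centers are shifted from that of the cube by $\pm a/4$
along the first axis. Give one to $\omega_1$ and the other to
$\omega_2$. Each ball has distance at least $ca$ from the other region,
and $\dist(\cdot,F)\asymp a$ on the cube. Hence
$D\asymp\dist(\cdot,F)$ on $\Omega$.

Both regions are relatively compact in $\Omega$, so (A5) holds. To check
(A4), let $x\in\omega_k$ lie in a cube of side $a$. For $s\le Ca$, the
ball containing $x$ suffices. For larger $s$ below a fixed constant,
$B_s(x)$ contains all Whitney cubes that meet some ball of radius $cs$
centered in $F$. These cubes cover that ball up to a null set, and
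$\omega_k$ occupies a fixed fraction of each. The remaining radii only
change $c_*$. Now (i) gives the exponent $(4+\gamma)/8$.
\end{proof}

\begin{Example}
Let $f$ be affine, and let $\omega_1,\omega_2$ be Lipschitz subdomains
with one of the following contacts inside $\Omega$. In each case the set
$\{D\le s\}$ has measure of order $s^\gamma$ both in $\Omega$ and in a
compact subset, so (A5) holds. The last column is the order of
$\Theta_\infty(\eps,\zeta)/\eps$ for $\eps\le\zeta$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
contact & $\gamma$ & exponent & Lipschitz constant\\ \hline
overlap & $0$ & $1/2$ & $\zeta^{-1/2}$\\
disjoint, common interface & $1$ & $5/8$ & $\zeta^{-3/8}$\\
externally tangent balls & $(N+1)/2$ & $(N+9)/16$ & $\zeta^{-(7-N)/16}$\\
cubes $x_0\pm(0,a)^N$ & $N$ & $(N+4)/8$ & $\zeta^{-(4-N)/8}$
\end{tabular}
\end{center}
In all these games, the equilibrium is unique and fully stable for every
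$\zeta>0$ and all targets.
\end{Example}

\section{Concluding remarks}

The Lipschitz stability obtained in \cite{QW20} cannot be made uniform
in the control cost once two control regions touch inside $\Omega$, even
for the state and for linear equations. Under (A1)--(A5), the function
$\Lambda$ gives the exact order of the loss. This holds globally for
affine equations, and for tracking errors up to
$r_0/\Lambda(\eps+\zeta)$ for semilinear ones. For touching regions and
$f_{yy}(\cdot,y_0)\not\equiv0$, the same function gives the order of the
tracking error at which full stability can first fail.

Two questions remain open. Without (A4) and (A5), we have the upper
bound and Theorem~\ref{ThmTouch}, but no exact rate. For nonlinear
equations, we have not determined the modulus for tracking errors beyond
$r_0/\Lambda(\eps+\zeta)$.

\begin{thebibliography}{99}

\bibitem{ADH16} A. Ahmad Ali, K. Deckelnick, M. Hinze, \emph{Global
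minima for semilinear optimal control problems}, Comput. Optim. Appl. 65
(2016), 261--288.

\bibitem{BoKa13} A. Borz\`\i, C. Kanzow, \emph{Formulation and numerical
solution of Nash equilibrium multiobjective elliptic control problems},
SIAM J. Control Optim. 51 (2013), 718--744.

\bibitem{ChHa20} C. Christof, D. Hafemeyer, \emph{On the nonuniqueness
and instability of solutions of tracking-type optimal control problems},
arXiv:2007.08250.

\bibitem{FCMG21} E. Fern\'andez-Cara, I. Mar\'\i n-Gayte,
\emph{Bi-objective optimal control of some PDEs: Nash equilibria and
quasi-equilibria}, ESAIM Control Optim. Calc. Var. 27 (2021), Art.~50.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, Springer, 2001.

\bibitem{HSK15} M. Hinterm\"uller, T. Surowiec, A. K\"ammler,
\emph{Generalized Nash equilibrium problems in Banach spaces: theory,
Nikaido--Isoda-based path-following methods, and applications}, SIAM J.
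Optim. 25 (2015), 1826--1856.

\bibitem{KaPo18} V. Karl, F. P\"orner, \emph{On non-reducible
multi-player control problems and their numerical computation},
arXiv:1805.03009.

\bibitem{LPR00} A. B. Levy, R. A. Poliquin, R. T. Rockafellar,
\emph{Stability of locally optimal solutions}, SIAM J. Optim. 10 (2000),
580--604.

\bibitem{Lions73} J.-L. Lions, \emph{Perturbations singuli\`eres dans
les probl\`emes aux limites et en contr\^ole optimal}, Lecture Notes in
Math. 323, Springer, 1973.

\bibitem{MoNg16} B. S. Mordukhovich, T. T. A. Nghia, \emph{Local strong
maximal monotonicity and full stability for parametric variational
systems}, arXiv:1409.2018.

\bibitem{Pi20} D. Pighin, \emph{Nonuniqueness of minimizers for
semilinear optimal control problems}, arXiv:2002.04485.

\bibitem{QW19} N. T. Qui, D. Wachsmuth, \emph{Full stability for a class
of control problems of semilinear elliptic partial differential
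equations}, SIAM J. Control Optim. 57 (2019), 3021--3045.

\bibitem{QW20} N. T. Qui, D. Wachsmuth, \emph{Full stability for
variational Nash equilibriums of parametric optimal control problems of
PDEs}, arXiv:2002.08635.

\bibitem{Rock18} R. T. Rockafellar, \emph{Variational analysis of Nash
equilibrium}, Vietnam J. Math. 46 (2018), 73--85.

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and
Differentiability Properties of Functions}, Princeton University Press,
1970.

\bibitem{Tr10} F. Tr\"oltzsch, \emph{Optimal Control of Partial
Differential Equations}, American Mathematical Society, 2010.

\end{thebibliography}

\end{document}
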